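# ENTROPY AND THE LEAST POSSIBLE ERROR OF BLOCK FREQUENCIES

Claude

*Autonomous unpublished manuscript*

Marton and Shields proved that, for a weak Bernoulli process of entropy $H>0$, the empirical distribution of $k$-blocks in a path of length $n$ is consistent in variational distance when $k\sim\theta(\log n)/H$ and $0<\theta<1$. We determine how small the error can be. For every such process it is at least $n^{-(1-\theta)/2-o(1)}$ in probability, the rate for fair coin tossing. There are, however, nonmixing ergodic processes of nearly maximal entropy whose error is at most $n^{-(1-\theta)+o(1)}$ on every path, and no ergodic process attains a larger exponent for all large $n$. The examples come from an exact criterion. Let $\{b_k\}$ be positive and nondecreasing. Some ergodic finite-alphabet process of positive entropy keeps the count of every $k$-block within $O(b_k)$ of its mean, for all $k$ and all sample sizes, if and only if $\sum b_k^{-2}<\infty$. The criterion is the same whether the bound is required on every path or only in expectation.

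*Key words and phrases.* Empirical distribution, entropy, discrepancy, weak Bernoulli processes, balanced words.

## 1. Introduction.

The simplest estimate of the law of $k$ consecutive symbols of a stationary process counts the occurrences of each $k$-block in one sample path of length $n$. Marton and Shields (1994, corrected in 1996) showed that for a weak Bernoulli process of entropy $H>0$ the variational error of this estimate tends to 0 almost surely when

$$k=k(n)\sim\theta\,\frac{\log n}{H},\qquad 0<\theta<1. \tag{1}$$

For $\theta>1$ they showed that consistency fails for every ergodic process. They obtained a speed of convergence, $1/k^2$, for functions of irreducible Markov chains, and noted that it could be sharpened. This paper asks how far the speed can be improved, for their processes or for any others.

Under (1) there are about $n^\theta$ typical blocks, each expected about $n^{1-\theta}$ times. Independent sampling of blocks therefore gives an error of about $n^{-(1-\theta)/2}$, while counts that were correct up to rounding would give $n^{-(1-\theta)}$. A stationary process might beat independent sampling by avoiding blocks that it has already produced too often. But each such correction makes the process more predictable, and corrections are needed at every block length. The issue is whether any entropy survives.

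In informal terms, the answers for ergodic finite-alphabet processes of positive entropy are these.

1. No weak Bernoulli process improves on the exponent $(1-\theta)/2$.
2. Some ergodic processes attain the exponent $1-\theta$, on every path and for all $\theta$ at once. None does better.
3. For nondecreasing $b_k$, it is possible to hold all $k$-block counts within $O(b_k)$ of their means, for all sample sizes, exactly when $\sum b_k^{-2}<\infty$.

The third statement is the main result. It says, for instance, that errors of order $\sqrt{k}\,\log k$ are compatible with positive entropy and errors of order $\sqrt{k\log k}$ are not.

The closest earlier lower bound is the law of series of Downarowicz and Lacroix (2011). They proved that, under positive entropy, most long blocks have a normalized hitting time whose distribution function is at most $1-e^{-t}+o(1)$. This excludes a pathwise bound on the counting error that does not depend on $k$, but it gives no rate of growth. The closest earlier example is due to Espinoza, Popoli and Stipulanti (2026). They constructed a word of exponential complexity in which each block has bounded counting error. Their theorem does not control how the bound depends on the block. Our criterion locates the boundary between these two results.

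Growing block lengths for coin tossing were studied by Flajolet, Kirschenhofer and Tichy (1988) and by Grabner (1993). Individual sequences with very accurate block counts are also known, such as the normal number of Levin (1999). These are exceptional paths of coin tossing, whereas here the accurate paths must be typical for the process being estimated.

Our construction concatenates words hierarchically, as in Grillenberger (1973). It selects them by rounding counts and paying for the entropy of the rounded values, an idea from the discrepancy method of Beck (1981) and Spencer (1985). The converse uses an entropy power inequality to show that fluctuations can be suppressed only through mutual information between long stretches of the path.

Section 2 states the theorems and Section 3 proves them. Section 4 treats the consequence for balanced words.

## 2. Notation and statements of results.

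A process is a shift-invariant Borel probability measure $\mu$ on $A^{\mathbb Z}$, where $2\le|A|<\infty$. Its coordinates are $X_t$, and $X_s^t$ denotes $X_s\cdots X_t$. A block $w$ has length $|w|$ and probability $\mu(w)$. We write $\log$ for the logarithm to base 2 and measure entropy and mutual information in bits. Put $H_n=H(X_1^n)$ and $H=\lim H_n/n$. For ergodic $\mu$, the entropy theorem says that $-n^{-1}\log\mu(X_1^n)\to H$ almost surely.

Let $\omega(g)$ be the variational distance between the joint law of $(X_{-\infty}^0,X_{g+1}^\infty)$ and the product of its two marginals. The process is *weak Bernoulli* if $\omega(g)\to0$.

For an interval $I$, let $N_w(I)$ be the number of occurrences of $w$ that start in $I$. The *counting error* of $w$ is

$$S_n(w)=N_w([1,n])-n\mu(w).$$

The variational distance between the true $k$-block distribution and the empirical one obtained from $X_1^n$ is then

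$$\Delta(k,n)=\frac1{n-k+1}\sum_{w\in A^k}|S_{n-k+1}(w)|. \tag{2}$$

Sequences $k(n)$ are always taken to be nondecreasing.

Our first result needs no rate of mixing.

**THEOREM 1.** *If $\mu$ is weak Bernoulli, $H>0$ and (1) holds, then for every $\varepsilon>0$,*

$$P\big(\Delta(k(n),n)\ge n^{-(1-\theta)/2-\varepsilon}\big)\to1.$$

The exponent is attained by the uniform i.i.d. process. There $\operatorname{Var}S_n(w)\le 2kn\mu(w)$, so that $E\Delta(k,n)\le(2k|A|^k/(n-k+1))^{1/2}$.

Without mixing, the counting errors need not grow with $n$ at all.

**THEOREM 2.** *Let $\{b_k\}$ be positive and nondecreasing with $\sum b_k^{-2}<\infty$, and let $\varepsilon>0$. There are a constant $C$ and a closed shift-invariant set $\Omega\subset A^{\mathbb Z}$ carrying exactly one process $\mu$, such that $H>\log|A|-\varepsilon$ and, at every point of $\Omega$,*

$$|S_n(w)|\le Cb_{|w|}\qquad\text{for all } n \text{ and } w.$$

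Uniqueness makes $\mu$ ergodic. The theorem identifies the best exponent among ergodic processes.

**COROLLARY 1.** (a) *There are ergodic processes, with $H$ arbitrarily close to $\log|A|$, for which*

$$\Delta(k,n)\le 2^{kH+o(k)}/n$$

*uniformly over $n\ge2k$ and over all paths in the support. In particular, $\Delta(k(n),n)\le n^{-(1-\theta)+o(1)}$ whenever (1) holds.*

(b) *If $\mu$ is ergodic, $H>0$, (1) holds and $\varepsilon>0$, then on every path $\Delta(k(n),n)\ge n^{-(1-\theta)-\varepsilon}$ for infinitely many $n$.*

The series condition in Theorem 2 is necessary, even for a bound in expectation.

**THEOREM 3.** *Let $\mu$ be ergodic with $H>0$, and let $\{b_k\}$ be positive and nondecreasing. If $E|S_n(w)|\le b_{|w|}$ for all $n$ and $w$, then $\sum b_k^{-2}<\infty$.*

## 3. Proofs of results.

We start with weak Bernoulli processes. The argument is a version, uniform over long blocks, of the dissipation of partial sums studied by Bradley (1994).

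Let $Q(\xi;r)=\sup_yP(y\le\xi\le y+r)$. The Kolmogorov–Rogozin inequality [Rogozin (1961)] gives an absolute constant $C_0$ such that, for independent $\xi_i$ and $0<r\le r'$,

$$Q\Big(\sum\xi_i;r'\Big)\le C_0\,\frac{r'}{r}\Big(\sum\big(1-Q(\xi_i;r)\big)\Big)^{-1/2}. \tag{3}$$

PROOF OF THEOREM 1. Fix $0<\eta<\min(1/4,H)$ with $\theta(H+\eta)<H$, and put $t_*=\lceil2^{k(H+\eta)}\rceil$. Theorem 4 of Marton and Shields (1994, 1996) states that $\Delta(\lfloor(\log t)/(H+\eta)\rfloor,t)\to0$ almost surely. Hence the expected measure of the set of $k$-blocks missing from $X_1^{t_*}$ tends to 0. With the entropy theorem, this gives for large $k$ a set $\mathcal T\subset A^k$ of at least $\frac122^{k(H-\eta)}$ blocks $w$ satisfying

$$\mu(w)\le2^{-k(H-\eta)},\qquad P\big(N_w([1,t_*])=0\big)\le\tfrac12.$$

Fix $w\in\mathcal T$ and write $N(t)=N_w([1,t])$. Let $t_w$ be the least $t$ with $P(N(t)=0)\le1/2$. This probability falls by at most $\mu(w)$ at each step. So for large $k$ we have $1/(2\mu(w))\le t_w\le t_*$ and $P(N(t_w)=0)\ge1/4$. In particular $Q(N(t_w);1/2)\le3/4$.

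Fix integers $m$ and $g$, and take $k$ so large that $k+g\le t_w$. Suppose that $t\ge t_w$, that $Q(N(t);r)\le3/4$ and that $t'\ge2mt$. Divide $[1,t']$ into $m$ intervals of length $t$, each followed by a gap of length $k+g$, and a remainder. The probability that $w$ starts in some gap is at most $m(k+g)\mu(w)$. The joint law of the other $m+1$ counts is within $m\omega(g)$ of the product of its marginals. By (3),

$$Q\big(N(t');m^{1/2-\eta}r\big)\le2C_0m^{-\eta}+m\omega(g)+m(k+g)\mu(w).$$

Choose first $m$, then $g$, so that the right side is at most $\eta$ for all large $k$, and so that $m^{1/2-\eta}\ge(2m)^{1/2-2\eta}$. Induction on $s\geq 1$ gives

$$Q\big(N(t');\tfrac12(2m)^{s(1/2-2\eta)}\big)\le\eta\qquad\text{for all }t'\ge(2m)^st_w.$$

Take $k=k(n)$ and $t'=n-k+1$, which exceeds $2mt_*$ for large $n$. For a constant $c>0$ depending only on $m$, we get

$$P\big(|S_{t'}(w)|\le c\,(t'/t_*)^{1/2-2\eta}\big)\le\eta,\qquad w\in\mathcal T.$$

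By Markov's inequality, with probability at least $1-2\eta$ this event fails for at least half of the blocks in $\mathcal T$. In that case (2) gives $\Delta(k,n)\ge n^{-(1-\theta)/2-O(\eta)-o(1)}$. Since $\eta$ can be taken arbitrarily small, the theorem follows. □

We turn to the example. It is one outcome of the following random construction of sets $\mathcal W_j\subset\mathcal V_j\subset A^{2^j}$.

Start with $\mathcal V_0=A$, and let $\mathcal F_j$ be the $\sigma$-field generated by $\mathcal V_0,\dots,\mathcal V_j$. At stage $j$ we specify finitely many functions on $\mathcal V_j$, called *questions*, whose choice may depend on $\mathcal F_j$. We draw $U_j$ uniformly from $\mathcal V_j$. Then $\mathcal W_j$ consists of the words in $\mathcal V_j$ that give the same answers as $U_j$, and

$$\mathcal V_{j+1}=\{uv:u,v\in\mathcal W_j\}.$$

The *cost* of a question at stage $j$ is $2^{-j}$ times the entropy of its answer under the uniform law on $\mathcal V_j$. Given $\mathcal F_j$, the mean of $\log|\mathcal V_j|-\log|\mathcal W_j|$ is the joint entropy of the answers. The numbers $2^{-j}\log|\mathcal W_j|$ decrease to a limit $a_\infty$, and subadditivity of entropy gives

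$$Ea_\infty\ge\log|A|-E(\text{total cost of all questions}). \tag{4}$$

Cutting a word of length $2^j$ into consecutive blocks of length $2^\ell$ gives its *pieces of level $\ell$*. If the word is in $\mathcal W_j$, these pieces are in $\mathcal W_\ell$. A *test of level $\ell$* is a function $f:A^{2^\ell}\to\{0,1\}$. The next lemma bounds the cost of controlling one test forever.

**LEMMA 1.** *There is an absolute constant $C_1$ with the following property. Given a test $f$ of level $\ell$ and a tolerance $b\ge2$, there is a rule for asking one question at each stage $j\ge\ell$ such that, whatever other questions are asked:*

(a) *The expected total cost of these questions is at most $C_1(2^{-\ell}qb^{-2}+2^{-b^5})$, where $q=Ef(U_\ell)$.*

(b) *For each outcome there is a $\rho\in[0,1]$ such that the sum of $f$ over any $m$ consecutive level-$\ell$ pieces of any word in $\bigcup_{j\ge\ell}\mathcal W_j$ is within $C_1b$ of $m\rho$.*

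PROOF. In this proof $C$ denotes various absolute constants. Let $N(u)$ be the sum of $f$ over the level-$\ell$ pieces of $u$, and let $E_j$ denote the average over $\mathcal V_j$. For $j\ge\ell$ put

$$\Lambda_j(z)=\ln E_je^{zN},\qquad\Psi_j(z)=\Lambda_j(z)+\Lambda_j(-z).$$

The quantity $\Lambda_{j+1}(z)$ is twice the logarithm of the average of $e^{zN}$ over $\mathcal W_j$. Given $\mathcal F_j$, that average has mean $E_je^{zN}$. Jensen's inequality gives $E(\Lambda_{j+1}(z)\mid\mathcal F_j)\le2\Lambda_j(z)$. Thus $2^{-j}\Lambda_j(1)$ and $2^{-j}\Psi_j(z)$ are nonnegative supermartingales, regardless of the questions asked. At stage $\ell$ the function $N$ is an indicator, so

$$E\Lambda_\ell(1)\le2q,\qquad E\Psi_\ell(z)\le2q(\cosh z-1)\le2qz^2\quad(0<z\le1).$$

Let $L=\lfloor\log b\rfloor$ and $z_s=2^s/b$. Define stopping times, possibly infinite, by

$$\tau_L=\min\{j\ge\ell:\Lambda_j(1)>1\},\qquad\tau_{s-1}=\min\{j\ge\tau_s:\Psi_j(z_s)>1\}\quad(s=L,\dots,1),$$

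and put $\tau_{-1}=\infty$. Optional stopping gives

$$E2^{-\tau_s}\le8\cdot2^{-\ell}q\,4^sb^{-2},\qquad0\le s\le L. \tag{5}$$

The stages $\ell\le j<\tau_L$ form the *opening phase*, and the stages $\tau_s\le j<\tau_{s-1}$ form *phase $s$*. The rule is as follows.

- In the opening phase, ask whether $N\ge b$.
- At stage $j=\tau_s+i$ of a phase $s\ge1$, ask for the integer nearest to $(N-E_jN)/r_j$, where $r_j=b2^{-s/2}(i+1)^{-2}$.
- At stage $j=\tau_0+i$, ask for $\lfloor N/r_j\rfloor$, where $r_j=b2^{-i}$.

We prove (b) first. An answer "yes" in the opening phase ends that phase, because it makes $\Lambda_{j+1}(1)\ge2b$. Hence $N<2b$ on $\mathcal V_j$ throughout the opening phase, and

$$0\le N<4b\quad\text{on }\mathcal V_j,\qquad\ell\le j\le\tau_L. \tag{6}$$

For $j\ge\tau_L$, the values of $N$ on $\mathcal W_j$ lie in an interval of length $r_j$. Moreover $r_j\le b$ and $\sum_{j\geq\tau_L} r_j\le Cb$.

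The intervals $2^{\ell-j}[\min_{\mathcal W_j}N,\max_{\mathcal W_j}N]$ are nested. Let $\rho$ be a common point. A run of level-$\ell$ pieces lying within one piece of level at most $\tau_L$ has error at most $4b$, by (6). A whole piece of level $j\ge\tau_L$ has error at most $r_j$. Every run splits into at most two runs of the first kind and at most two whole pieces of each level $j\ge\tau_L$. This proves (b).

For (a), consider the phases in turn. In phase 0 the values of $N$ on $\mathcal V_j$ lie in an interval of length $4r_j$. Each question has at most five answers, so the phase costs at most $C2^{-\tau_0}$.

In a phase $s\ge1$ we have $\Psi_j(z_s)\le1$. Now $\Psi_j(z_s)$ is the sum of the two nonnegative numbers $\ln E_j\exp(\pm z_s(N-E_jN))$. Therefore $E_j\exp(z_s|N-E_jN|)\le2e$. It follows that an answer $y\ne0$ has probability $p_y\le C(z_sr_j|y|)^{-16}$. The entropy of the answer is at most

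$$C\sum_{y\ne0}\sqrt{p_y}\le C(z_sr_j)^{-8}=C\,16^{-s}(i+1)^{16}.$$

So phase $s$ costs at most $C16^{-s}2^{-\tau_s}$. By (5), phases $0,\dots,L$ have total expected cost at most $C2^{-\ell}qb^{-2}$.

In the opening phase, Markov's inequality applied to $e^N-1$ bounds the probability $p$ of "yes" by $4e^{-b}\Lambda_j(1)$. For any $t\ge0$ the entropy of the answer is at most $tp+\log(1+2^{-t})$. Take $t=b^5$. Use this bound for $j<\ell+t$, and the bound of one bit for later $j$. The expected cost of the opening phase is then at most

$$Ct^2e^{-b}2^{-\ell}q+C2^{-t}.$$

Since $t^2e^{-b}\le Cb^{-2}$, (a) follows. □

To apply the lemma, we classify each occurrence of a block by its *level*, the least level of a piece that contains it.

PROOF OF THEOREM 2. We may assume $\varepsilon<1/4$. At every stage $j\ge j_0$, ask for the first and last $\lceil2^{j/2}\rceil$ letters of the word, and ask whether it has a period at most $2^{j-1}$. Fix $j_0\ge2$ so large that these questions cost less than $\varepsilon/2$ in total.

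Put $\ell_k=\max(j_0,\lceil2\log k\rceil)$. Let $w\in A^k$ and $\log k\le\ell\le\ell_k$. For $u\in A^{2^\ell}$, let $F_{w,\ell}(u)$ be the number of occurrences of $w$ in $u$ that have level $\ell$. When $\ell\geq1$, these are the occurrences crossing the midpoint. Thus $\sum_{w\in A^k}F_{w,\ell}\le k$.

Apply the rule of Lemma 1 to each of the tests $1\{F_{w,\ell}\ge i\}$, $1\le i\le k$, with tolerance

$$b_{k,\ell}=Bb_k(k2^{-\ell})^{1/4},$$

where $B$ is a large constant. Only finitely many questions are asked at each stage. Monotonicity and summability give $b_k\ge c\sqrt k$. Since $2^{\ell_k}\le2^{j_0+1}k^2$, we get $b_{k,\ell}\ge c'Bk^{1/4}$, where $c,c'>0$ do not depend on $B$. In particular, all tolerances are at least 2 when $B$ is large.

For fixed $k$ and $\ell$, the numbers $q$ belonging to these tests sum to at most $k$. The expected cost of all the tests is therefore at most

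$$C_1B^{-2}\sum_kb_k^{-2}\sum_{\ell\ge\log k}(k2^{-\ell})^{1/2}+C_1\sum_kk(\ell_k+1)|A|^k2^{-(c'B)^5k^{5/4}}.$$

This is less than $\varepsilon/2$ for large $B$. By (4), we can fix an outcome with $a_\infty>\log|A|-\varepsilon$.

For this outcome every periodicity question was answered "no". Otherwise, for some $j\geq2$, we would have $|\mathcal W_j|\le2|A|^{2^{j-1}}$, and hence $a_\infty\le\frac34\log|A|$.

Put $M=2^{j_0+1}$. We claim that in a word of any $\mathcal W_i$, at most $M$ occurrences of a given block $w$ cross a given boundary between letters. This is clear if $k=|w|<M$. Otherwise choose $j\ge j_0$ with $2^{j+1}\le k<2^{j+2}$. An occurrence of $w$ covers a piece of level $j$, so $w$ has no period at most $2^{j-1}$. Its occurrences are thus more than $k/8$ apart, and the claim follows. In particular $F_{w,\ell}\le M$ on $\mathcal W_\ell$, and only the tests with $i\le M$ contribute to it.

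Now let $u\in\mathcal W_j$ with $j\ge\ell_k$, and let $I$ be an interval of starting positions of $k$-blocks of $u$. Fix $\ell$ with $\log k\le\ell\le\ell_k$. Up to an error of $2M$, the number of level-$\ell$ occurrences of $w$ starting in $I$ is the sum of $F_{w,\ell}$ over the level-$\ell$ pieces contained in $I$. The number of those pieces is within 2 of $2^{-\ell}|I|$. By Lemma 1(b), the number of occurrences is within $M(C_1b_{k,\ell}+4)$ of a fixed multiple of $|I|$.

The occurrences of level greater than $\ell_k$ cross boundaries between pieces of level $\ell_k$. All these pieces have the same first $k$ letters and the same last $k$ letters. Such occurrences are therefore periodic, with at most $M$ in each period. Their number is within $2M$ of a fixed multiple of $|I|$.

The tolerances $b_{k,\ell}$ are at least 2 and decrease geometrically in $\ell$. Adding the estimates, we obtain numbers $\rho_w$ and a constant $C$ such that

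$$\big|N_w(I)-\rho_w|I|\big|\le Cb_{|w|}. \tag{7}$$

Let $\Omega$ be the set of two-sided sequences all of whose blocks occur in words of $\bigcup_j\mathcal W_j$. It is closed and invariant, and it is nonempty by compactness. Inequality (7) holds throughout $\Omega$. Hence $\Omega$ carries exactly one process, given by $\mu(w)=\rho_w$.

It remains to bound the entropy. Let $p(n)$ be the number of $n$-blocks in $\Omega$, and fix $n$. By compactness there is a $D$ such that any $n$-block occurring in a word of $\bigcup_j\mathcal W_j$, with at least $D$ letters on each side, occurs in $\Omega$. Thus $|\mathcal W_j|\le|A|^{2D+n}p(n)^{2^j/n}$, which gives $a_\infty\le n^{-1}\log p(n)$. The variational principle [Walters (1982)] says that $\lim n^{-1}\log p(n)$ is the supremum of the entropies of the ergodic processes on $\Omega$. Therefore

$$H=\lim_n n^{-1}\log p(n)\ge a_\infty>\log|A|-\varepsilon. \tag{8}$$

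This completes the proof. □

PROOF OF COROLLARY 1. For (a), take $b_k=k$ in Theorem 2. Blocks that do not occur in $\Omega$ have counting error 0. So $\Delta(k,n)\le Ckp(k)/(n-k+1)$, and $p(k)=2^{kH+o(k)}$ by (8).

For (b) we apply the argument of Theorem 1 of Marton and Shields (1994) to a short stretch of the path. Fix $0<\eta<H$ and put

$$k=k(n),\quad n'=n+\lceil2^{k(H-\eta)}\rceil,\quad m=n-k+1,\quad m'=n'-k(n')+1.$$

For large $n$ we have $n'\le2n$, and $m'-m\sim2^{k(H-\eta)}$. By the entropy theorem, the set of $k$-blocks starting in $(m,m']$ has measure $o(1)$, uniformly over paths. Hence, for large $n$,

$$\sum_{w\in A^k}|S_{m'}(w)-S_m(w)|\ge m'-m.$$

Since $S_{m'}(w)=\sum_aS_{m'}(wa)$, the sum $\sum_{w\in A^k}|S_{m'}(w)|$ is nondecreasing in $k$. Thus

$$m\Delta(k(n),n)+m'\Delta(k(n'),n')\ge m'-m.$$

One of the two distances is therefore at least $n^{-(1-\theta)-\theta\eta/H-o(1)}$. Taking $\eta$ small proves (b). □

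We now prepare for Theorem 3. Fluctuations will be measured by the information that remains after noise is added. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, independent of everything else, and let $\sigma>0$. For a random vector $V\in\mathbb R^d$ with finitely many values, put

$$\mathcal J(V)=I(V;V+\sigma Z)=h(V+\sigma Z)-h(\sigma Z),$$

where $h$ is differential entropy.

The following lemma is an entropy form of the sharp Young inequality, and we do not claim it as new. The method goes back to Lieb (1978); see also Carlen and Cordero-Erausquin (2009). Related inequalities for dependent summands appear in Anantharam, Jog and Nair (2019) and Aras and Courtade (2022).

**LEMMA 2.** *If $V,V'\in\mathbb R^d$ take finitely many values and $0<c\le1/2$, then*

$$\mathcal J\Big(\frac{V+V'}{\sqrt2}\Big)\ge\frac{\mathcal J(V)+\mathcal J(V')}2-cd-\frac{I(V;V')}c.$$

PROOF. We use the geometric Brascamp–Lieb inequality [Ball (1989), Barthe (1998)]. Suppose that linear maps $B_i:\mathbb R^{2d}\to\mathbb R^d$ and numbers $c_i>0$ satisfy $B_iB_i^*=\mathrm{Id}$ and $\sum c_iB_i^*B_i=\mathrm{Id}$. The inequality states that $\int\prod f_i(B_ix)^{c_i}\,dx\le1$ for all probability densities $f_i$. Taking $f_i$ to be the density of $B_iW$ and using the nonnegativity of divergence, we get

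$$h(W)\le\sum c_ih(B_iW).$$

Choose $\phi\in(0,\pi/2)$ with $\sin^2\phi=1/(2-c)$. The two maps $x_1\cos\phi\pm x_2\sin\phi$, each with weight $1-c/2$, and the map $x_1$, with weight $c$, satisfy the hypotheses. Put $Y=V+\sigma Z$ and $Y'=V'+\sigma Z'$, with independent noises, and take

$$W=\Big(\frac{Y+Y'}{2\cos\phi},\frac{Y-Y'}{2\sin\phi}\Big).$$

The map $W\mapsto(Y,Y')$ has Jacobian $(\sin2\phi)^d\le1$. So $h(W)\ge h(Y)+h(Y')-I(Y;Y')$, and therefore

$$\frac c2\big(h(Y)+h(Y')\big)-I(Y;Y')\le c\,h\Big(\frac{Y+Y'}{\sqrt2}\Big)+\frac{cd}2\log\frac{2-c}{2-2c}.$$

The last term is at most $c^2d$, and $I(Y;Y')\le I(V;V')$. Since $(Z+Z')/\sqrt2$ is standard Gaussian, dividing by $c$ proves the lemma. □

For the rest of this section, $\mu$ and $\{b_k\}$ satisfy the hypotheses of Theorem 3. For $j\ge1$ put

$$K=K_j=\lceil2j/H\rceil,\qquad\beta=\beta_j=\max(b_{K+1},\sqrt j),\qquad D=\lfloor j^{1/10}\rfloor,\qquad n_0=2^{j-D}.$$

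For $i\geq1$, the *$i$-context* at time $t$ is the shortest block $X_{t-k}^{t-1}$ of measure at most $2^{-i}$. It exists almost surely. A block that is a possible $i$-context is the $i$-context at $t$ exactly when it occurs ending at $t-1$. In particular, the measures of the possible $i$-contexts sum to 1.

The next two lemmas limit the repetition of contexts.

**LEMMA 3.** *Let $M\ge8$ and $n\le M2^{i-2}$. The probability that the $i$-context at time 0 has length at most $K$, and is also the $i$-context at $M$ or more of the times $-n,\dots,-1$, is at most $16\beta/M$.*

PROOF. Let $p_v$ be the probability that this happens with a given context $v$ of positive measure. Put $n'=\lfloor M/(4\mu(v))\rfloor\ge M/(8\mu(v))$. Let $N$ count the times with context $v$ in an interval of length $n+n'$. Then $EN\le M/2$. Summing the shifted event over the last $n'$ times gives

$$n'p_v\le E(N;N\ge M)\le2E|N-EN|\le2\beta.$$

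Thus $p_v\le16\beta\mu(v)/M$. Sum over $v$. □

The return time theorem of Ornstein and Weiss (1993) gives a statement like the next one with $\varepsilon j$ in place of $D$. We need the smaller window, and the bound on counting errors supplies it.

**LEMMA 4.** *Let $j\to\infty$ through values with $\beta_j\le j$. The probability that the $j$-context at a given time has length at most $K$, and equals the $j$-context at one of the preceding $n_0$ times, tends to 0.*

PROOF. Put $m=\lfloor D/(2\log|A|)\rfloor$ and take the given time to be $m$. Outside an event of probability at most $(K+1)|A|^m2^{-D}=o(1)$, we have

$$\mu(X_{-k}^{m-1})\ge2^{-D}\mu(X_{-k}^{-1}),\qquad0\le k\le K.$$

Suppose that this holds and that the $j$-context at time $m$ has length at most $K$. The case $k=0$ shows that the context is longer than $m$. It is thus $X_{-k}^{m-1}$ for some $k\ge1$, and $\mu(X_{-k}^{-1})\le2^{D-j}$. So the $(j-D)$-context $v$ at time 0 is a suffix of $X_{-k}^{-1}$.

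Let $\mathcal S$ be the set of $s\in[1,n_0]$ such that $v$ is the $(j-D)$-context at time $-s$. This set is determined by $X_{-\infty}^{-1}$. By Lemma 3 we may assume $|\mathcal S|<j^2$, after discarding an event of probability at most $16/j$.

If the $j$-contexts at times $m$ and $m-s$ agree, with $1\le s\le n_0$, then $s\in\mathcal S$ and $X_t=X_{t-s}$ for $0\le t<m$. These equations determine $X_0^{m-1}$ from $s$ and the past. Hence $X_0^{m-1}$ lies in a list of fewer than $j^2$ blocks determined by the past. By the ergodic theorem,

$$-m^{-1}\log\mu(X_0^{m-1}\mid X_{-\infty}^{-1})\to H\quad\text{a.s.}$$

The probability of lying in such a list is therefore at most $j^22^{-mH/2}+o(1)$, which tends to 0. □

The plan of the proof is as follows. For each $j$ we form a vector of about $2^j$ block counts. On samples of about $2^j$ symbols, it carries a fixed amount of information per coordinate. Lemma 2 preserves that information as the sample is doubled, unless the two halves are dependent. After a multiple of $\beta_j^22^j$ symbols the normalized vector is nearly constant, so the information must have been lost. This forces an entropy drop of order $\beta_j^{-2}$ per symbol, and we then sum these drops over $j$.

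PROOF OF THEOREM 3. Put

$$\delta_i=2^{-i}H_{2^i}-2^{-i-1}H_{2^{i+1}}.$$

These numbers are nonnegative, and $\sum\delta_i\le\log|A|$. Let $\Phi$ be the binary entropy function. Fix $0<\eta\le1/6$ with

$$\Phi(3\eta)+3\eta\log|A|\le H/2. \tag{9}$$

*Step 1: Choice of scales.* For a positive integer $R$, call a $j$-context *regular* if its length is at most $K_j$ and its measure is at least $2^{-j-R}$. Call $j$ *good* if the $j$-context is regular with probability at least $1-\eta$. We claim that $R$ can be fixed so that

$$\text{for all large }J,\text{ at least half of the integers in }[J,2J)\text{ are good.} \tag{10}$$

Let $\iota_k=\log\big(\mu(X_{-k+1}^{-1})/\mu(X_{-k}^{-1})\big)$. Then $P(\iota_k>r)\le|A|2^{-r}$. The $j$-context at time 0 has length $k$ for at most $\iota_k+1$ values of $j$. If it has length $k$ and measure less than $2^{-j-R}$, then $\iota_k>R$. By the entropy theorem, its length exceeds $K_j$ with probability $o(1)$. Thus

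$$\sum_{J\le j<2J}P(\text{the }j\text{-context is not regular})\le K_{2J}\sup_kE(\iota_k+1;\iota_k>R)+o(J).$$

For a suitable $R$ this is eventually at most $\eta J/2$, which proves (10).

We fix some further constants, none of which depends on $j$. Let $G\ge8/\eta$ be a power of 2, and put $\kappa=H/(4G|A|2^R)<1$. For a standard normal variable $Z_1$, choose $\sigma$ so small that the integer nearest to $\sigma Z_1$ has entropy at most $\kappa$. Choose a probability density $\varphi$ on $\mathbb R$ such that $\log\varphi$ is Lipschitz, with constant $L$, and

$$-E\log\varphi(\sigma Z_1)\le h(\sigma Z_1)+\kappa/8. \tag{11}$$

Such a density is obtained by replacing the far tails of the normal density by exponential tails and normalizing. Finally, choose $M\ge1$ with $2L/\sqrt M\le\kappa/8$.

Let $j$ be large and good, with $\beta=\beta_j\le j$. Let $\lambda_1$ and $\lambda_2$ be the least powers of 2 that are at least $\beta j^{1/10}$ and $M\beta^2$, respectively. Put

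$$n_1=\lambda_12^j,\qquad n_2=\lambda_22^j=2^{i(j)},\qquad g=G\lambda_1,\qquad d=|A|2^{j+R}.$$

Then $n_0\le n_1\le n_2$. From now on, "context" means $j$-context.

Divide the positive integers into consecutive *cells* of length $n_0$. A time is *counted* if its context is regular and it is not among the first $K$ times of its cell. For a finite union $\Gamma$ of cells, let $\mathbf N(\Gamma)$ be the vector whose $(v,a)$ coordinate is the number of counted $t\in\Gamma$ with context $v$ and $X_t=a$. There are at most $2^{j+R}$ regular contexts, so after adding zero coordinates we may regard $\mathbf N(\Gamma)$ as a vector in $\mathbb Z^d$. It depends only on the symbols in $\Gamma$, and it is additive over disjoint unions.

*Step 2: Small samples carry information.* Assign the cells of $[1,n_1]$ independently and uniformly to $g$ groups $\Gamma_1,\dots,\Gamma_g$, independently of the process. Call a time *solitary* if it is counted and no other counted time in its group has the same context.

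Fix $t$, and consider the event that $t$ is counted and an earlier counted time in its group has the same context. By Lemma 4, the probability that this happens within the cell of $t$ is $o(1)$. By Lemma 3, with threshold $4\lambda_1$, the probability that it happens in another cell is at most

$$\frac{4\beta}{\lambda_1}+\frac{4\lambda_1}g=o(1)+\frac4G.$$

The number of counted times that are not solitary is at most twice the number of times at which this event occurs. So the expected fraction of times in $[1,n_1]$ that are not solitary is at most

$$\eta+K/n_0+8/G+o(1)\le3\eta.$$

Fix an assignment for which the expected fraction is at most $3\eta$.

Given $X_1^{t-1}$ and the vectors $\mathbf N(\Gamma_r)$, guess $X_t$ by looking up the context of $t$ in the vector of its group. The guess is correct whenever $t$ is solitary. The chain rule, Fano's inequality, concavity and (9) give

$$H\big(X_1^{n_1}\mid\mathbf N(\Gamma_1),\dots,\mathbf N(\Gamma_g)\big)\le n_1H/2.$$

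Since $H_{n_1}\ge n_1H$, the average of the entropies $H(\mathbf N(\Gamma_r))$ is at least $n_1H/(2g)=2\kappa d$. An integer vector $V$ is determined by $V+\sigma Z$ together with the rounded value of $\sigma Z$. Hence $\mathcal J(V)\ge H(V)-\kappa d$, and

$$\frac1g\sum_{r=1}^g\mathcal J(\mathbf N(\Gamma_r))\ge\kappa d. \tag{12}$$

*Step 3: Doubling the sample.* By subadditivity of entropy, the mutual information between the symbols in two disjoint unions of cells of $[1,n_1]$ is at most

$$T=\frac{n_1}{n_0}H_{n_0}-H_{n_1}=n_1\sum_{\log n_0\le i<\log n_1}\delta_i.$$

Merge the groups in pairs, in $\log g$ rounds, dividing by $\sqrt2$ at each merger. Apply Lemma 2 each time with $c=\kappa/(4\log g)$. In each round the average value of $\mathcal J$ falls by at most $cd+T/c$. With the notation

$$V_i=\mathbf N([1,2^i])\big/\sqrt{G2^{i-j}},$$

we obtain from (12)

$$\mathcal J(V_{\log n_1})\ge\tfrac34\kappa d-4\kappa^{-1}T(\log g)^2.$$

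Next let $\log n_1\le i<i(j)$. The count vectors of the two halves of $[1,2^{i+1}]$ have the same law, and their mutual information is at most $2^{i+1}\delta_i$. Apply Lemma 2 with $c=(\kappa/10)2^{-(i(j)-i)/2}$. These values of $c$ sum to less than $\kappa/4$, so

$$\mathcal J(V_{i(j)})\ge\frac{\kappa d}2-\frac4\kappa T(\log g)^2-\frac{20}\kappa n_2\sum_{i<i(j)}2^{-(i(j)-i)/2}\delta_i. \tag{13}$$

*Step 4: Large samples carry little information.* The $(v,a)$ coordinate of $\mathbf N([1,n_2])$ counts the occurrences of $va$ ending in $[1,n_2]$, except those ending in the first $K$ times of a cell. Since $\mu(va)\le2^{-j}$, the expected number omitted is at most $K\lambda_2/n_0\le1$. Also $|va|\le K+1$. By hypothesis, the coordinate thus differs from $n_2\mu(va)$ by at most $2\beta$ in mean.

After a constant is subtracted, each coordinate $U$ of $V_{i(j)}$ therefore satisfies $E|U|\le2/\sqrt M$. By (11),

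$$h(U+\sigma Z_1)\le-E\log\varphi(U+\sigma Z_1)\le h(\sigma Z_1)+\frac\kappa8+\frac{2L}{\sqrt M}.$$

Summing over the coordinates gives

$$\mathcal J(V_{i(j)})\le\kappa d/4. \tag{14}$$

*Step 5: Summing over scales.* Compare (13) with (14) and divide by $2^j\beta_j^2$. For large $j$ we have

$$\lambda_1/\beta_j^2\le2j^{-2/5},\qquad\lambda_2/\beta_j^2\le2M,\qquad\log g=O(\log j),\qquad\log\lambda_1\le j^{1/10}.$$

So, with $C$ independent of $j$,

$$\beta_j^{-2}\le Cj^{-2/5}(\log j)^2\sum_{|i-j|\le j^{1/10}}\delta_i+C\sum_{i<i(j)}2^{-(i(j)-i)/2}\delta_i. \tag{15}$$

Sum (15) over all large good $j$ with $\beta_j\le j$. In the first term, $\delta_i$ receives total weight $O(i^{-3/10}\log^2i)$. In the second it receives bounded total weight, because $i(j)$ is strictly increasing. The good $j$ with $\beta_j>j$ contribute at most $\sum j^{-2}$. Thus $\beta_j^{-2}$ is summable over the good $j$.

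By (10) and monotonicity, $\sum_r2^r\beta_{2^r}^{-2}<\infty$. It follows that $\sum_j\beta_j^{-2}<\infty$ and that $\beta_j/\sqrt j\to\infty$. Hence $\beta_j=b_{K_j+1}$ for all large $j$. Since $K_j$ has bounded increments and $b_k$ is nondecreasing, $\sum b_k^{-2}<\infty$. □

REMARK. The processes of Theorem 2 cannot be weakly mixing if $H>0$. Bounded counting error for $w$ makes $e^{2\pi i\mu(w)}$ an eigenvalue of the shift; see Halász (1976). This argument does not apply to the weaker bound $n^{-(1-\theta)+o(1)}$ of Corollary 1. We do not know whether a finitely determined process can improve on the exponent in Theorem 1.

## 4. The balance problem for words.

Let $y$ be a one-sided infinite word over $A$, and let $p_y(n)$ be the number of its distinct $n$-blocks. The word has *exponential complexity* if $\lim n^{-1}\log p_y(n)>0$. Write $|u|_w$ for the number of occurrences of $w$ in $u$. Define

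$$B_y(k)=\sup\big|\,|u|_w-|v|_w\big|,$$

where $|w|\le k$ and $u,v$ range over blocks of $y$ of equal length. The word is *factor-balanced* if $B_y(k)<\infty$ for every $k$. Theorem 1.5 of Espinoza, Popoli and Stipulanti (2026) shows that a factor-balanced word can have exponential complexity. Our results determine how well balanced such a word can be.

**COROLLARY 2.** *Let $\{b_k\}$ be positive and nondecreasing. There is a word $y$ over $A$ with exponential complexity and $B_y(k)=O(b_k)$ if and only if $\sum b_k^{-2}<\infty$.*

PROOF. Suppose that the series converges. Let $y$ be the right half of a point of the set $\Omega$ in Theorem 2, with $\varepsilon<1$. Then $B_y(k)\le2Cb_k$. Every block of positive measure occurs in $y$, so $p_y(n)\ge2^{H_n}\ge2^{nH}$.

Conversely, let $y$ have exponential complexity and satisfy $B_y(k)\le Cb_k$. By the variational principle, there is an ergodic process of positive entropy whose blocks almost surely occur in $y$. Any two possible values of $N_w([1,n])$ differ by at most $B_y(|w|)$. Hence $|S_n(w)|\le Cb_{|w|}$ almost surely, and Theorem 3 applies. □
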